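# Rounding the MaxCut SDP from a Linear Sketch: Nearly Tight Bounds at $n^{4/3}$ Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable semidefinite programming solvers such as USBS replace the $n\times n$ primal matrix by a small linear sketch and then round the sketch. We determine how large the sketch must be for MaxCut rounding to keep a worst-case guarantee. Our model takes a feasible, nearly optimal SDP solution that is independent of the sketch, and lets the rounding consult the graph only to select among $2^{o(n)}$ candidate cuts. In this model, $n^{4/3}$ measurements are necessary and sufficient up to logarithmic factors. No linear sketch of size $o((n/\log n)^{4/3})$ beats a random cut by a constant, while a new multilevel sketch of size $O(n^{4/3}\log n)$ comes within any fixed constant of the Goemans–Williamson ratio. For sketches of the Nyström form $X\Psi$, the threshold is $n^{3/2}$. We also construct weighted graphs with a unique SDP optimum on which the sign rounding of USBS recovers an arbitrarily small fraction of the maximum cut, even after an exact solve, unless its Gaussian sketch has $\Omega(\sqrt n)$ columns.

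## 1 Introduction

Semidefinite programming (SDP) is attractive for combinatorial optimization because its solutions can be rounded with provable guarantees. For MaxCut, a random hyperplane retains at least $0.878$ of the SDP value [5]. On large graphs, however, the matrix to be rounded does not fit in memory.

Several solvers avoid storing this matrix by tracking a Nyström sketch $X\Psi$, where $\Psi$ has $r$ random columns [2, 3, 4]. Angell and McCallum's spectral bundle method USBS [1] uses this device to handle graphs with millions of vertices. It takes $r=10$, reconstructs a rank-$r$ matrix, and returns the best cut given by the signs of an eigenvector.

The accompanying error bound is informative when the solution is close to low rank. It leaves open whether a cut, which carries far less information than the matrix, can always be recovered from a small sketch. It also leaves open whether another sketch or another rounding would do better.

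**Contributions.** We settle both questions up to logarithmic factors in the model of Section 2.2, where the rounding has limited access to the graph. For solutions within a fixed small relative error of the optimum, the worst-case numbers of measurements are as follows.

| Sketch | Needed to beat $1/2$ by a constant | Enough for $0.878$, up to any fixed loss |
|---|---|---|
| One-sided, $X\Psi$ | $\Omega(n^{3/2}/\log^2 n)$ | $O(n^{3/2}\log n)$ |
| Arbitrary linear map | $\Omega((n/\log n)^{4/3})$ | $O(n^{4/3}\log n)$ |

The lower bounds (Theorem 3.2) allow exact real measurements and unlimited computation. Thus no linear sketch of size $O(n)$ supports a nontrivial guarantee in this model, and the Nyström sketch is polynomially larger than necessary. The upper bounds come from estimating each entry of a correlation matrix, a task for which we also determine the dependence on the accuracy (Theorem 4.1). For the particular rounding of USBS, we give a separate example that applies to every convergent solver (Theorem 3.1).

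## 2 Preliminaries

### 2.1 The MaxCut SDP

Let $\mathbb S^n$ be the symmetric matrices with the Frobenius inner product. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^+$ for the pseudoinverse. The map $\operatorname{off}(\cdot)$ sets the diagonal to zero, and $E_{ij}=e_ie_j^\top+e_je_i^\top$. The letter $C$ denotes absolute constants.

A graph has weights $w_{ij}\ge0$ and total weight $\omega$. Its SDP relaxation maximizes
$$\operatorname{val}(X)=\sum_{i<j}w_{ij}\frac{1-X_{ij}}2\qquad\text{over}\qquad \mathcal E_n=\{X\succeq0:\operatorname{diag}X=\mathbf 1\}.$$
The weight of the cut $x\in\{\pm1\}^n$ is $\operatorname{cut}(x)=\operatorname{val}(xx^\top)$, and the maximum cut has weight at least $\omega/2$. For $X\in\mathcal E_n$ and $z\sim\mathcal N(0,X)$, hyperplane rounding satisfies $\mathbb E\operatorname{cut}(\operatorname{sgn}z)\ge0.878\operatorname{val}(X)$ [5].

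### 2.2 Sketching and Rounding

A *scheme* consists of a sketch and a possibly randomized decoder, subject to three requirements.

1. ***Linearity.*** The sketch is a random linear map $\mathcal S:\mathbb S^n\to\mathbb R^M$, and $M$ is its *size*. It is *one-sided* if $\mathcal S(X)=X\Psi$ for some random $\Psi\in\mathbb R^{n\times r}$.
2. ***Independence.*** The graph and the matrix $X$ do not depend on $\mathcal S$.
3. ***Limited access to the graph.*** The decoder outputs a cut from $\mathcal S$, $\mathcal S(X)$, and a bounded number of *advice bits*. The advice may depend arbitrarily on the graph, on $X$, and on all random choices.

Choosing the best of $2^\ell$ candidate cuts costs $\ell$ advice bits. Some restriction of this kind is necessary, since a decoder that reads the whole graph can ignore the sketch.

The procedure in [1] is such a scheme. Its iterates do not depend on $\Psi$, and its $r$ candidates are the signs of eigenvectors of $X\Psi(\Psi^\top X\Psi)^+\Psi^\top X$. The eigenvectors with nonzero eigenvalue lie in the range of $X\Psi$. The objective value, which USBS also tracks in floating point, can be included in the advice.

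## 3 Limits of Rounding from a Sketch

### 3.1 Sign Rounding

We first consider taking signs of vectors in the range of the sketch. A Gaussian column $X\psi$ has covariance $X^2$, whereas hyperplane rounding needs covariance $X$. Large eigenvalues can therefore hide the directions that separate the endpoints of edges.

**Theorem 3.1.** *For every $\gamma\in(0,1)$ there is $c>0$ such that, for infinitely many $n$, some $n$-vertex graph with nonnegative weights has the following properties. Its SDP has a unique optimum $X_\star$ and satisfies strict complementarity. If $\Psi\in\mathbb R^{n\times r}$ is standard Gaussian and $1\le r\le c\sqrt n$, then*
$$\mathbb E\,\max\big\{\operatorname{cut}(\operatorname{sgn}(X\Psi y)):\ y\ne0,\ \|(X-X_\star)\Psi\|<1\big\}\le\gamma\max_x\operatorname{cut}(x).$$

The proof is in Appendix A. The maximum covers all sufficiently late iterates of any solver that converges to $X_\star$.

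The order $\sqrt n$ is optimal for this statement. A unique optimum has rank below $\sqrt{2n}$ [7]. With that many columns, the range of the sketch almost surely equals the range of $X_\star$, so its sign vectors include every hyperplane rounding.

### 3.2 Arbitrary Sketches and Decoders

To defeat every decoder, we hide a random matching under noise that preserves feasibility.

**Defining the noise.** Let $G,H,H'\in\mathbb R^{n\times R}$ and $W\in\mathbb R^{R\times R}$ be standard Gaussian. Let $\Xi$ be the symmetric part of a standard Gaussian $n\times n$ matrix, so that $\Xi$ is a standard Gaussian element of $\mathbb S^n$. All five matrices are independent. Set
$$N=\frac{GG^\top}{R}+\frac1R\begin{bmatrix}H&H'\end{bmatrix}\begin{bmatrix}3I&W/\sqrt R\\ W^\top/\sqrt R&3I\end{bmatrix}\begin{bmatrix}H&H'\end{bmatrix}^\top+\frac{\Xi}{\sqrt n}+3I.\tag{1}$$

**Defining the instance.** Fix an even number $s$, and choose $\lfloor n/s\rfloor$ disjoint groups of $s$ vertices uniformly at random. In each group choose an independent uniform perfect matching. The graph is the union of these matchings. With $\Gamma$ its adjacency matrix, set
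$$X=(1-\delta)(I-\Gamma)+\delta\Big(I+\tfrac1{32}\operatorname{off}(N)\Big).\tag{2}$$

**The exponent.** The following heuristic explains the result. Off-diagonal noise entries have variance of order $1/R$, and $M$ measurements retain about an $M/n^2$ fraction of the energy of a typical entry. An edge should therefore be invisible when $MR\ll n^2$. On the other hand, a compression $\Phi^\top X\Phi$ with more than $R$ columns starts to expose the low-rank structure of the noise, so we need $M\ll R^2$. The two conditions meet at $M=n^{4/3}$. The main work is to show that no choice of measurements does substantially better.

**Theorem 3.2.** *For every $\gamma>0$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $n^{-1/4}\le\delta<1$. Consider a scheme with at most $cn$ advice bits whose sketch either*

*(a) has size at most $c(\delta n/\log n)^{4/3}$, or*

*(b) is one-sided with $1\le r\le c\delta^2\sqrt n/\log^2n$ columns.*

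*Then there are an unweighted graph with maximum cut $\omega>0$ and a matrix $X\in\mathcal E_n$ with $\operatorname{val}(X)\ge(1-\delta)\omega$ on which the expected cut of the scheme is at most $(1/2+\gamma)\omega$.*

The proof is in Appendix B. This theorem limits what can be guaranteed from the accuracy of a solution alone. We do not claim that USBS produces the matrix (2).

## 4 Scaling with Multilevel Sketching

We now construct a sketch that nearly attains the lower bound. It splits $X$ into differences of successive Nyström approximations. Later differences have larger rank but satisfy smaller bounds on their row norms, so they tolerate more compression.

A *sign vector* has uniform, four-wise independent entries in $\{\pm1\}$ and can be generated from $O(\log n)$ random bits. All random choices below are independent.

**Defining the levels.** Let $k=2^L$. Let $\Psi$ have $4k$ sign vectors as columns, and let $\Psi_r$ consist of the first $r$. Define
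$$D_r=X-X\Psi_r(\Psi_r^\top X\Psi_r)^+\Psi_r^\top X,\qquad D_0=X.\tag{3}$$
For $0\le\ell\le L$, choose $r_\ell$ uniformly from $\{2^\ell-1,\dots,2^{\ell+1}-2\}$. Put $T_\ell=D_{r_\ell}-D_{r_{\ell+1}}$ for $\ell<L$, and $T_L=D_{r_L}$. Then $X=\sum_\ell T_\ell$.

**Defining the sketch.** Let $m_\ell=\lceil k\,2^{3(L-\ell)/4}\rceil$. If $m_\ell<n$, let $\Phi_\ell$ and $\Phi'_\ell$ each consist of $m_\ell$ sign vectors scaled by $m_\ell^{-1/2}$. Otherwise let both be the identity. We store
$$\Psi^\top X\Psi,\qquad\Phi_L^\top X\Phi_L',\qquad \Phi_\ell^\top X\Psi_{2^{\ell+2}},\qquad\Phi_\ell'^\top X\Psi_{2^{\ell+2}}\quad(0\le\ell\le L).\tag{4}$$
Each block can be maintained under an update $X\leftarrow\eta X+V\Lambda V^\top$ without forming $X$. By (3), the blocks determine every $\Phi_\ell^\top T_\ell\Phi_\ell'$, and hence the estimate
$$\widehat X=\sum_{\ell=0}^L\Phi_\ell\big(\Phi_\ell^\top T_\ell\Phi'_\ell\big)\Phi_\ell'^\top.$$

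**Theorem 4.1.** *Let $0<\varepsilon<1$.*

*(a) For a suitable $k$, the sketch (4) has size $O((n/\varepsilon)^{4/3})$ and satisfies*
$$\mathbb E(\widehat X_{ij}-X_{ij})^2\le\varepsilon^2\qquad\text{for all }X\in\mathcal E_n\text{ and all }i,j.\tag{5}$$
*A one-sided sketch with $O(\sqrt n/\varepsilon)$ columns also admits an estimate satisfying (5).*

*(b) With $O(\log n)$ independent copies of either sketch, a decoder without advice achieves expected cut at least $0.878\operatorname{val}(X)-(2\varepsilon+1/n)\omega$, for every graph with nonnegative weights and every $X\in\mathcal E_n$.*

*(c) For large $n$ and $n^{-1/2}\le\varepsilon\le1/8$, every linear sketch admitting an estimate that satisfies (5) has size $\Omega((n/(\varepsilon\log n))^{4/3})$.*

The proof is in Appendix C. The decoder in (b) solves a feasibility SDP. The theorem bounds the size of the sketch, and we make no claim about this decoder's working memory or practicality.

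## 5 Related Work

**Memory-efficient semidefinite programming.** The Nyström sketch of [4] is used in SketchyCGAL [2] and in spectral bundle methods [1, 3]. The rounding in [1] comes from [2]. Waldspurger and Waters [8] show that the Burer–Monteiro method can need rank of order $\sqrt n$ to avoid spurious second-order critical points. Theorem 3.1 finds the same threshold in the rounding stage of a convex method. Its construction uses standard facts about the faces of $\mathcal E_n$ [9].

**Nonlinear summaries.** The closest work on low-memory rounding is by Shinde, Narayanan and Saunderson [6]. They maintain a Gaussian sample with covariance $X$ under positive semidefinite updates, and obtain the Goemans–Williamson guarantee, up to the solver's accuracy, in linear memory. Andoni et al. [20] study general summaries of quadratic forms. These summaries need not be linear in $X$. Our results quantify the cost of linearity.

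**Variance reduction.** Removing a low-rank part before random estimation is the idea behind Hutch++ [10], Nyström++ [11] and Diag++ [12]. Our one-sided estimate applies it to individual entries. Pagh [13] estimates entries from a linear sketch with error governed by $\|X\|_F/\sqrt M$, which can be as large as $n/\sqrt M$ on $\mathcal E_n$. Theorem 4.1 improves this to $O(n/M^{3/4})$. The telescoping sum follows multilevel Monte Carlo [14], and Lemma C.1 is in the spirit of the analysis of randomly pivoted Cholesky [15].

**Lower bounds for sketches.** Masking a signal with independent Gaussian entries is a standard technique [16, 17]. Within $\mathcal E_n$, such noise can have entry variance only $O(1/n)$, which is too small for a superlinear rounding bound. Low-rank noise is larger, but it is distinguishable from Gaussian noise at the dimensions we need [18]. Lemma B.4 shows that it still masks small translations under arbitrary measurements. Its determinant argument resembles outlier removal [19].

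## 6 Conclusion

For nearly optimal solutions and decoders with limited access to the graph, rounding the MaxCut SDP from a linear sketch takes $n^{4/3}$ measurements in the worst case, up to logarithmic factors. A one-sided sketch takes $n^{3/2}$. The logarithmic gaps remain open.

These bounds do not prevent USBS from obtaining a rounding guarantee in linear memory by other means. Its updates add positive semidefinite terms, so it can maintain the nonlinear Gaussian sample of [6] alongside its sketch.

## A Proof of Theorem 3.1

**The vectors.** Set $a=\gamma/8$, $b=\sqrt{1-a^2}$ and $K=\lceil16a^{-6}\rceil$. For an integer $h\ge1$, let $\rho=(K+1)h$, and let $u_1,\dots,u_h,v_1,\dots,v_{Kh}$ be the standard basis of $\mathbb R^\rho$.

For every pair $(i,j)$ and sign $\sigma$, create $K$ triples of vertices carrying the unit vectors
$$\sigma(au_i+bv_j),\qquad\sigma(au_i-bv_j),\qquad-\sigma u_i.$$
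There are $t=2K^2h^2$ triples. Add $2\rho^2$ vertices carrying $\pm e$ and $(\pm e\pm e')/\sqrt2$, where $e,e'$ range over distinct basis vectors. The total number $n$ of vertices is a constant multiple of $h^2$.

Let $V$ have these vectors as rows, and put $X_\star=VV^\top$. Then $V^\top\mathbf 1=0$, and $V^\top V$ is diagonal. Its entries on the $u$- and $v$-coordinates are
$$\lambda_u=2K^2h(1+2a^2)+2\rho\ge2K^2h,\qquad\lambda_v=4b^2Kh+2\rho\le8Kh.$$
In particular, $a^2\sqrt{\lambda_u}\ge2\sqrt{\lambda_v}/a$.

**The graph.** For each triple, let $z\in\mathbb R^n$ equal $(1,1,2a)$ on that triple and zero elsewhere, so that $V^\top z=0$. Let $\Pi$ be the orthogonal projector onto $\ker V^\top$, and set
$$Z=\sum_{\text{triples}}zz^\top+\frac{at}{n^2}\big(\Pi+\mathbf 1\mathbf 1^\top\big).$$
This matrix is positive semidefinite, has nonnegative entries, and has kernel $\operatorname{range}V$. Take $w_{ij}=Z_{ij}$. Then $4\operatorname{val}(X)=\mathbf 1^\top Z\mathbf 1-\langle Z,X\rangle$ on $\mathcal E_n$.

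The optimal matrices are therefore the feasible matrices of the form $VSV^\top$. The unit diagonal on the $2\rho^2$ added vertices forces $S=I$, so $X_\star$ is the unique optimum. The dual slack $Z/4$ has rank $n-\rho$, which gives strict complementarity.

Call the edge between the first two vertices of a triple *heavy*. The heavy edges form a matching, so the maximum cut is at least $t$. Apart from one unit on each heavy edge, the total weight is at most $5at$.

**The sketch.** The rows of $V^\top\Psi$ are $\sqrt{\lambda_u}\,g_i$ and $\sqrt{\lambda_v}\,g_j'$, for independent standard Gaussian vectors $g_i,g'_j\in\mathbb R^r$. For a unit vector $y$, the entries of $X_\star\Psi y$ at the ends of a heavy edge are
$$\sigma\big(a\sqrt{\lambda_u}\langle g_i,y\rangle\pm b\sqrt{\lambda_v}\langle g'_j,y\rangle\big).$$
Suppose $|\langle g_i,y\rangle|>a$ and $|\langle g'_j,y\rangle|\le1/a$. Then these two entries have the same sign and magnitude at least $\sqrt{\lambda_v}/a\ge1$. The edge is uncut for every $X$ with $\|(X-X_\star)\Psi\|<1$.

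For fixed $y$, each of the two conditions fails with probability at most $a$. For $h$ independent samples in $\mathbb R^r$, the expected largest difference between empirical and true probability over all halfspaces is at most $C\sqrt{r/h}$ [21, Theorem 8.3.23]. Each condition is described by two parallel halfspaces. Hence the expected maximum over $y$ of the fraction of triples violating a condition is at most $2a+C\sqrt{r/h}$.

The expectation in the theorem is thus at most $(7a+C\sqrt{r/h})t$. This is at most $\gamma t$ when $r\le(a/C)^2h$. ∎

## B Proof of Theorem 3.2

We use two standard facts.

**Fact B.1** ([22, Section 10], [23]). *Let $H\in\mathbb R^{b\times R}$ be standard Gaussian, let $K$ be a fixed matrix, and let $t\ge0$. Each of the inequalities*
$$\|KH\|\le\|K\|_F+\|K\|(\sqrt R+t),\qquad \sigma_{\min}(H)\ge\sqrt R-\sqrt b-t\quad(b\le R)$$
*fails with probability at most $e^{-t^2/2}$.*

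**Fact B.2** ([24, Theorem 1.4]). *Let $Y_i$ be independent centered symmetric $d\times d$ matrices with $\lambda_{\max}(Y_i)\le1$ and $\|\sum\mathbb EY_i^2\|\le v$. Then $\Pr[\lambda_{\max}(\sum Y_i)\ge t]\le d\exp(-t^2/(2v+2t/3))$.*

The first lemma says that Gaussian multiplication does not shrink a space of matrices whose mass is spread over many directions.

**Lemma B.3.** *Let $B$ be a linear map from a $d$-dimensional Euclidean space to $\mathbb R^{a\times b}$ with $\|B(x)\|_F\le\|x\|$. Suppose the images $B_m$ of an orthonormal basis satisfy $\|\sum_mB_mB_m^\top\|\le\tau$, where $\tau\ge1$. For standard Gaussian $H\in\mathbb R^{b\times R}$, with probability at least $1-de^{-R/(32\tau)}$,*
$$\|B(x)H\|_F^2/R\ge\|B(x)\|_F^2-\|x\|^2/2\qquad\text{for all }x.$$

*Proof.* For a column $h$ of $H$, let $J\succeq0$ be the matrix of the form $x\mapsto\|B(x)h\|^2$. Then $\mathbb EJ\preceq I$. For a unit vector $x$, the Gaussian fourth-moment formula gives
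$$\mathbb E\|Jx\|^2=\sum_m\mathbb E\big(h^\top B_m^\top B(x)h\big)^2\le\sum_m\Big(\langle B_m,B(x)\rangle^2+2\|B_m^\top B(x)\|_F^2\Big)\le1+2\tau.$$
Apply Fact B.2 to the $R$ independent copies of $\mathbb EJ-J$, with $v=3\tau R$ and $t=R/2$. ∎

The next lemma is the main step. We write $d_{\rm TV}$ for the total variation distance between laws.

**Lemma B.4.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, $M_0\ge1$, $0\le r\le n$, and $R\ge C_0(r+\sqrt{M_0}\log^2n)$. Let $\mathcal S$ be a fixed linear map whose value is determined by $X\Psi$, for a fixed $\Psi\in\mathbb R^{n\times r}$, together with $M_0$ further linear functionals of $X$. Then there is a positive semidefinite quadratic form $q$ on $\mathbb S^n$ with $\operatorname{tr}q\le CR(M_0+nr)$ such that the noise (1) satisfies*
$$d_{\rm TV}\big(\mathcal S(N+\Delta),\mathcal S(N)\big)\le1/n+\sqrt{q(\Delta)}\qquad\text{for all }\Delta\in\mathbb S^n.$$

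*Proof.* Let $\mathcal A\subseteq\mathbb S^n$ be the span of the matrices representing these functionals and the entries of $X\Psi$. Its dimension $d$ is at most $M_0+nr$ and at most $n^2$. We will reproduce the effect of $\Delta$ on $\mathcal A$ by small shifts of the Gaussian variables in (1).

**Removing heavy directions.** Set $\theta=R/n$ and $\tau=\sqrt{M_0}\log(1+n)$. For a subspace $P\supseteq\operatorname{range}\Psi$, write matrices in blocks with respect to $P\oplus P^\perp$, and define a Euclidean norm on $\mathcal A$ by
$$\|A\|_P^2=\|A_{22}\|_F^2+\theta\|A\|_F^2.$$
Let $B_m$ be the $22$-blocks of an orthonormal basis for this norm, and put $\Sigma=\sum_mB_m^2$. The matrix $\Sigma$ does not depend on the basis. The map $A\mapsto A_{22}$ is a contraction of rank at most $M_0$, so $\operatorname{tr}\Sigma\le M_0$.

Start with $P=\operatorname{range}\Psi$. Whenever a unit vector $x\in P^\perp$ has $x^\top\Sigma x>\tau$, adjoin it to $P$. This decreases $\|A\|_P^2$ by at least $\|A_{22}x\|^2$. In the old orthonormal basis, the new form has matrix $I-D\succ0$ with $\operatorname{tr}D>\tau$. Its determinant therefore drops by a factor of at least $e^\tau$.

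In a Frobenius-orthonormal basis, the determinant starts at no more than $\theta^d(1+n)^{M_0}$ and never falls below $\theta^d$. So there are at most $\sqrt{M_0}$ steps, and the process ends with
$$p:=\dim P\le r+\sqrt{M_0}\le R/16,\qquad\|\Sigma\|\le\tau.$$
The law of $N$ is rotation invariant, so we may take $P$ to be spanned by the first $p$ coordinates. Split $G,H,H'$ into the corresponding row blocks.

**A good event.** By Fact B.1, except with probability $3e^{-R/32}$,
$$\|G_1^+\|,\ \|H_1^+\|,\ \|H_1'^+\|\le2/\sqrt R,\tag{6}$$
and these three blocks have full row rank. The squared Frobenius norms of their pseudoinverses are then at most $1/4$.

Let $R'=R-p$. Let the columns of $Q,Q'$ be orthonormal bases of $\ker H_1,\ker H_1'$. Then $\widetilde H=H_2Q$ and $\widetilde H'=H_2'Q'$ are independent standard Gaussian matrices with $R'$ columns.

Lemma B.3, applied to $A\mapsto A_{22}$, gives
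$$\|A\|_\circ^2:=\|A_{22}\widetilde H'\|_F^2/R'+\theta\|A\|_F^2\ge\|A\|_P^2/2\qquad(A\in\mathcal A).$$
We apply it again to $A\mapsto\widetilde H'^\top A_{22}/\sqrt{R'}$, which is a contraction for $\|\cdot\|_\circ$. To check the hypothesis, take a basis that is orthonormal for $\|\cdot\|_P$ and orthogonal for $\|\cdot\|_\circ$. Normalizing it for $\|\cdot\|_\circ$ multiplies each element by at most $\sqrt2$. The required operator norm is therefore at most
$$2\|\Sigma^{1/2}\widetilde H'\|^2/R'\le2\big(\sqrt{M_0}+2\sqrt{\tau R'}\big)^2/R'\le18\tau,$$
by Fact B.1 with $t=\sqrt{R'}$. We obtain
$$\|\widetilde H^\top A_{22}\widetilde H'\|_F^2/R'^2+\theta\|A\|_F^2\ge\|A\|_P^2/4.$$
Since $R'\ge R/2$, the linear map $\mathcal TA=\big(2R^{-3/2}\widetilde H^\top A_{22}\widetilde H',\ A/\sqrt n\big)$ satisfies
$$\|\mathcal TA\|_F^2\ge\|A\|_P^2/(4R)\qquad(A\in\mathcal A).\tag{7}$$
For large $C_0$, (6) and (7) both hold with probability at least $1-1/n$. They depend only on $\Omega=(G_1,H,H')$. Fix such a good $\Omega$. The variables $G_2,W,\Xi$ remain independent standard Gaussians.

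**Matching the $11$-block.** Add $W^{(1)}=\frac12R^{3/2}H_1^+\Delta_{11}(H_1'^+)^\top$ to $W$. With $F=H_2H_1^+$ and $F'=H_2'H_1'^+$, this changes $N$ by the matrix $\Delta^{(1)}$ with blocks
$$\Delta^{(1)}_{11}=\Delta_{11},\qquad\Delta^{(1)}_{21}=\tfrac12(F+F')\Delta_{11},\qquad\Delta^{(1)}_{22}=\tfrac12\big(F\Delta_{11}F'^\top+F'\Delta_{11}F^\top\big).$$
By (6), $\|W^{(1)}\|_F^2\le4R\|\Delta_{11}\|_F^2$.

**Matching the $21$-block.** Let $Z$ be the orthogonal projection of $\Delta_{21}-\Delta_{21}^{(1)}$ onto $\{A_{21}:A\in\mathcal A\}$. Add $U=RZ(G_1^+)^\top$ to $G_2$, and note that $\|U\|_F^2\le4R\|Z\|_F^2$. This leaves $N_{11}$ unchanged and adds $Z$ to $N_{21}$.

After these two shifts, the part of $\langle A,\Delta\rangle$ still unmatched is $\langle A_{22},\Theta\rangle$ for every $A\in\mathcal A$, where
$$\Theta=\Theta_0-UU^\top/R,\qquad\Theta_0=\Delta_{22}-\Delta^{(1)}_{22}-(UG_2^\top+G_2U^\top)/R.$$

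**Matching the remainder.** The functional $A\mapsto\langle A_{22},\Theta\rangle$ has squared dual norm $\sum_m\langle B_m,\Theta\rangle^2$ with respect to $\|\cdot\|_P$. By (7), it equals $A\mapsto\langle\mathcal TA,(V,\Xi')\rangle$ for a pair, linear in $\Theta$, with
$$\|V\|_F^2+\|\Xi'\|_F^2\le4R\sum_m\langle B_m,\Theta\rangle^2.$$
Add $QVQ'^\top$ to $W$ and $\Xi'$ to $\Xi$. The matrix $QVQ'^\top$ is orthogonal to $W^{(1)}$. Together, the three steps change $\mathcal S(N)$ exactly into $\mathcal S(N+\Delta)$.

**The cost of the shifts.** Given $\Omega$, the shift of $G_2$ is constant, and the shift of $(W,\Xi)$ depends only on $G_2$. By the chain rule, the relative entropy of the shifted variables with respect to the original ones is half the expected squared length of the shift. Pinsker's inequality bounds the conditional total variation distance by
$$\Big(\|W^{(1)}\|_F^2+\|U\|_F^2+4R\,\mathbb E_{G_2}\sum_m\langle B_m,\Theta\rangle^2\Big)^{1/2}.$$
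Let $q_\Omega(\Delta)$ be the expression in parentheses with $\Theta_0$ in place of $\Theta$. It is a positive semidefinite quadratic form in $\Delta$.

By translation invariance and the triangle inequality, the distance for $\Delta$ is at most $j$ times the distance for $\Delta/j$. As $j\to\infty$, the quadratic term $UU^\top/R$ drops out, leaving the bound $\sqrt{q_\Omega(\Delta)}$. Averaging over $\Omega$ proves the asserted inequality with $q=\mathbb E[\mathbf 1_{\rm good}\,q_\Omega]$.

**Bounding the trace.** We have $\operatorname{tr}q=\mathbb E\,q(\Delta)$ for an independent standard Gaussian $\Delta\in\mathbb S^n$. All terms are nonnegative, so we may drop condition (7), keep (6), and average freely over $H_2,H_2',G_2$.

First, $\mathbb E\|\Delta_{11}\|_F^2\le p^2$. Next, every fixed $K$ satisfies
$$\mathbb E\|F^\top K\|_F^2=\|H_1^+\|_F^2\|K\|_F^2\le\|K\|_F^2/4,$$
and the same holds for $F'$. Each coordinate of $Z$ in an orthonormal basis of $\{A_{21}:A\in\mathcal A\}$ therefore has second moment at most $1$. Hence $\mathbb E\|U\|_F^2\le4Rd$.

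Finally, the inner products of $B_m$ with the three terms of $\Theta_0$ have second moments at most
$$\|B_m\|_F^2,\qquad\mathbb E\|F^\top B_mF'\|_F^2\le\|B_m\|_F^2,\qquad4R^{-2}\,\mathbb E\|B_mU\|_F^2.$$
Summed over $m$, these are at most $M_0$, $M_0$ and $16\tau d/R\le16d$. Thus
$$\operatorname{tr}q\le CR(p^2+d+M_0)\le CR(M_0+nr).\qquad∎$$

The matrices $E_{ij}/\sqrt2$ with $i<j$ are orthonormal. For a uniformly random pair, it follows that
$$\mathbb E\sqrt{q(E_{ij})}\le C\sqrt{R(M_0+nr)}\,/\,n.\tag{8}$$

### B.1 Completing the Proof

Choose an even $s$ with $1/(2(s-1))\le\gamma/3$, and assume $c\le1$.

- In case (a), take $r=0$, $M_0=\lfloor c(\delta n/\log n)^{4/3}\rfloor$ and $R=\lceil C_0\sqrt{M_0}\log^2n\rceil$.
- In case (b), take $M_0=n$ and $R=\lceil2C_0\sqrt n\log^2n\rceil$.

In both cases $M_0\ge1$ and $R(M_0+nr)\le Cc\,\delta^2n^2$ for large $n$.

**Feasibility.** With probability at least $1-1/n$, we have $\|W\|\le3\sqrt R$ and $\|\Xi\|\le3\sqrt n$, and every row of $G,H,H'$ has squared norm at most $2R$. Then $N\succeq0$ and $N_{ii}\le2+24+6=32$, so $I+\operatorname{off}(N)/32\in\mathcal E_n$. The matrix $I-\Gamma$ lies in $\mathcal E_n$ and has value $\omega$. Hence (2) is feasible and has value at least $(1-\delta)\omega$.

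We first analyze (2) without conditioning on this event, defining the advice arbitrarily when $X$ is infeasible.

**Information in the sketch.** Fix the random choices of the scheme. With $\mathcal S'=\mathcal S\circ\operatorname{off}$ and $\lambda=32(1-\delta)/\delta$,
$$\mathcal S(X)=\mathcal S(I)+\tfrac\delta{32}\,Y,\qquad Y=\mathcal S'(N-\lambda\Gamma).$$
Lemma B.4 applies to $\mathcal S'$. In case (b), the $n$ further functionals are the diagonal entries.

Let $m=\lfloor n/s\rfloor$, and let $\Gamma_1,\dots,\Gamma_m$ be the matchings in the groups. Each is a sum of $s/2$ matrices $E_{ij}$, and each of these pairs is marginally uniform. Since $\sqrt q$ is a seminorm, (8) gives
$$\mathbb E\,d_{\rm TV}\big(\mathcal S'(N-\lambda\Gamma_g),\mathcal S'(N)\big)\le\eta:=1/n+Cs\sqrt c,$$
where the distance is taken for fixed $\Gamma_g$.

All mutual informations below are conditional on the groups. Given the groups, the $\Gamma_g$ are independent, so
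$$I(\Gamma;Y)\le\sum_gI\big(\Gamma_g;Y\mid(\Gamma_{g'})_{g'\ne g}\big).$$
Each $\Gamma_g$ is uniform on $a\le s^s$ values. Each conditional law of $Y$ thus has density at most $a$ relative to the mixture of these laws. Since $x\log x\le(1+\log a)\max\{x-1,0\}$ on $[0,a]$, its relative entropy with respect to the mixture is at most $1+\log a$ times its total variation distance from the mixture. By the triangle inequality, that distance averages to at most $2\eta$.

Adding the advice, the output cut $x$ satisfies
$$I(\Gamma;x)\le2m(1+s\log s)\eta+cn.\tag{9}$$

**The value of the cut.** For a fixed cut, $\operatorname{cut}(x)/\omega$ is an average of $m$ independent variables in $[0,1]$, each with mean at most $s/(2(s-1))$. Hoeffding's lemma and the variational formula for relative entropy, as in [25], give for every $t>0$
$$\mathbb E\,\frac{\operatorname{cut}(x)}\omega\le\frac s{2(s-1)}+\frac{I(\Gamma;x)}t+\frac t{8m}.$$
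The best $t$ makes the last two terms sum to $\sqrt{I(\Gamma;x)/(2m)}$. By (9), this is at most $\gamma/3$ for small $c$ and large $n$.

Conditioning on the feasibility event multiplies the expectation by at most $(1-1/n)^{-1}$, so it remains at most $1/2+\gamma$. Averaging over the scheme's random choices and then fixing an instance completes the proof. ∎

## C Proof of Theorem 4.1

**Lemma C.1.** *For $X\in\mathcal E_n$ and every $i$, the residuals (3) satisfy $\sum_{r=0}^{4k-1}\mathbb E\|D_re_i\|^2\le3n$.*

*Proof.* We have $D_r=X^{1/2}(I-\Pi_r)X^{1/2}$, where $\Pi_r$ projects onto the range of $X^{1/2}\Psi_r$. Thus $0\preceq D_r\preceq X$. For the next column $\psi$,
$$(D_r)_{ii}-(D_{r+1})_{ii}=\alpha/\beta,\qquad\alpha=(e_i^\top D_r\psi)^2,\quad\beta=\psi^\top D_r\psi,$$
with the convention $0/0=0$.

Condition on $D_r$. Then $\mathbb E\alpha=\|D_re_i\|^2$. Four-wise independence gives $\mathbb E\langle x,\psi\rangle^2\langle y,\psi\rangle^2\le3\|x\|^2\|y\|^2$, so
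$$\mathbb E\alpha\beta\le3\|D_re_i\|^2\operatorname{tr}D_r\le3n\|D_re_i\|^2.$$
By Cauchy–Schwarz, $(\mathbb E\alpha)^2\le\mathbb E[\alpha/\beta]\,\mathbb E[\alpha\beta]$. Hence $\mathbb E[\alpha/\beta]\ge\|D_re_i\|^2/(3n)$. The decrements sum to at most $X_{ii}=1$. ∎

**Proving (a).** The index $r_\ell$ is uniform on $2^\ell$ values, so Lemma C.1 gives $\mathbb E\|D_{r_\ell}e_i\|^2\le3n/2^\ell$. Consequently,
$$\mathbb E\|T_\ell e_i\|^2\le9n/2^\ell,\qquad\mathbb E\|T_\ell\|_F^2\le9n^2/2^\ell.$$

Levels with $m_\ell\ge n$ are recovered exactly. At any other level, $\Phi_\ell\Phi_\ell^\top e_i$ has mean $e_i$ and covariance at most $I/m_\ell$, and likewise for $\Phi'_\ell$. Given the matrices $T_\ell$, the estimates of $(T_\ell)_{ij}$ are therefore independent and unbiased, with variances at most
$$\frac{\|T_\ell e_i\|^2+\|T_\ell e_j\|^2}{m_\ell}+\frac{\|T_\ell\|_F^2}{m_\ell^2}.$$
Taking expectations and using $m_\ell<n$ gives
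$$\mathbb E(\widehat X_{ij}-X_{ij})^2\le\sum_\ell\frac{27n^2}{2^\ell m_\ell^2}\le\frac{27n^2}{k^3}\sum_\ell2^{-(L-\ell)/2}\le\frac{100n^2}{k^3}.$$
The size of (4) is
$$O\Big(k^2+\sum_\ell m_\ell2^\ell\Big)=O\Big(k^2\sum_\ell2^{-(L-\ell)/4}\Big)=O(k^2).$$
Take $k$ to be the least power of two that is at least $(10n/\varepsilon)^{2/3}$.

For the one-sided sketch, store $X\Psi$ and $X\Phi$, where $\Phi$ consists of $k$ sign vectors scaled by $k^{-1/2}$. These determine the estimate $(X-D_{r_L})+D_{r_L}\Phi\Phi^\top$. Its mean squared error in entry $(i,j)$ is at most $\mathbb E\|D_{r_L}e_i\|^2/k\le3n/k^2$. So $k=O(\sqrt n/\varepsilon)$ suffices.

**Proving (b).** Each estimate is within $2\varepsilon$ of $X_{ij}$ with probability at least $3/4$. Take entrywise medians of $O(\log n)$ copies. With probability at least $1-1/n$, all medians are within $2\varepsilon$.

On this event some $\widetilde X\in\mathcal E_n$ is within $2\varepsilon$ of all the medians, because $X$ itself is. The decoder finds any such matrix and applies hyperplane rounding to it. Its entries differ from those of $X$ by at most $4\varepsilon$, so $\operatorname{val}(\widetilde X)\ge\operatorname{val}(X)-2\varepsilon\omega$. The failure event costs at most $\omega/n$.

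**Proving (c).** Suppose a sketch of size at most $M_0=\lfloor c(n/(\varepsilon\log n))^{4/3}\rfloor$ satisfies (5). Put $R=\lceil C_0\sqrt{M_0}\log^2n\rceil$. Since $n\ge\varepsilon^{-2}$, we have $R\ge\varepsilon^{-2}$ for large $n$.

Choose a uniform pair $i<j$, known to the estimator, and a hidden uniform sign $\sigma$. Set
$$X=I+\operatorname{off}(N)/64+4\sigma\varepsilon E_{ij}.$$
This is the average of $I+\operatorname{off}(N)/32$ and $I+8\sigma\varepsilon E_{ij}$, so it lies in $\mathcal E_n$ with probability at least $1-1/n$.

By Lemma B.4 and (8), the average total variation distance between the sketches for the two signs is at most $1/n+Cc^{3/4}$. This is at most $1/4$ for small $c$. Every guess of $\sigma$ then errs with probability at least $3/8$.

On the other hand, (1) gives $\mathbb EN_{ij}^2=21/R+1/(2n)\le22\varepsilon^2$. The sign of $\widehat X_{ij}$ equals $\sigma$ unless $|\widehat X_{ij}-X_{ij}|\ge3\varepsilon$ or $|N_{ij}|\ge64\varepsilon$. By (5) and Markov's inequality, this guess errs with probability at most $1/n+1/9+22/64^2<3/8$, a contradiction. ∎
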